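# Calendar effect and reporting delay: minimax rates for the extended continuous chain ladder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mammen, Martínez-Miranda, Nielsen and Vogt (2021) estimate the calendar effect of a continuous chain ladder at the one-dimensional nonparametric rate, for a fixed, smooth and positive delay density. We determine how far this extends. The accident and calendar effects are Hölder of order $s\ge1$, and the calendar effect is constant on a known recent window. The delay law is unknown and need not have a density. It is subject to one tail condition, which covers all non-increasing densities and all non-degenerate laws on a short initial interval. We find the pointwise and the uniform minimax risk at interior dates, up to constants that are uniform over these laws. The two risks are governed by the variance and the expected maximum of the Gaussian free field of the symmetrized delay random walk. For $s=2$ and a non-increasing delay density with finite variance, rescaled by $\tau$, the pointwise rate $n^{-2/5}$ is attainable if and only if $\tau\gtrsim n^{-1/10}$. For bounded delays and $n^{-1/2}\ll\tau\ll n^{-1/10}$, we obtain a Brownian limit whose variance equals the local asymptotic minimax bound.

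**Keywords:** age-period-cohort model, minimax lower bound, random walk, van Trees inequality.
**JEL classifications:** C14, G22.

## 1 Introduction

In the continuous chain ladder of Martínez-Miranda et al. (2013), a claim is recorded through its accident time $X$ and its reporting delay $Y$. Mammen et al. (2021) add an effect of the reporting date and study the density

$$f(x,y)=f_1(x)f_2(y)f_3(x+y)\tag{1.1}$$

on the triangle $\mathcal I=\{(x,y):x,y\ge0,\ x+y\le1\}$. They identify the model by taking $f_3$ constant on a window $[1-\kappa,1]$. For a fixed, positive and twice continuously differentiable density, their backfitting estimator has pointwise error of order $n^{-2/5}$ and uniform error of order $n^{-2/5}\sqrt{\log n}$. In their asymptotic variance for $f_3$, the delay law enters only through the density of the reporting dates.

Yet it is the variation of the delays that separates $f_3$ from $f_1$. If all claims were reported at once, only the product $f_1f_3$ would be observed. We ask how much variation is needed, and what can be achieved with less. The following examples give our answers for pointwise loss and two derivatives.

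**Example 1.** Let the delay be exponential with mean $\tau$, truncated to $[0,1]$. As long as $n\tau^2\ge1$, the minimax rate is $n^{-2/5}+(n\tau^2)^{-1/2}$. The second term can matter at realistic sample sizes. The motor portfolio in Mammen et al. (2021) has $n=55384$ reported claims, and the predicted number of outstanding claims is about 4% of this. In a stable portfolio this would correspond to $\tau\approx0.04$. The two terms are then about $0.013$ and $0.11$.

**Example 2.** Let the delay density be proportional to $(1+y/\tau)^{-1-\alpha}$. The rate $n^{-2/5}$ survives down to $\tau\asymp n^{-1/(5\alpha)}$ if $1<\alpha<2$. If $0<\alpha<1$, it survives down to the order of the bandwidth, $\tau\asymp n^{-1/5}$. The change at $\alpha=1$ is the change from recurrence to transience of a random walk.

**Example 3.** Let the delay be $0$ or a small $\tau$, with equal probability. The calendar effect is still identified. The rate is now $(n\tau)^{-2/5}+(n\tau^2)^{-1/2}$, again for $n\tau^2\ge1$. Thus the spread of the delays does not determine the rate.

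Our contribution has three parts.

1. We determine the pointwise and the uniform minimax risk for every delay law satisfying condition (C3) below. The lower bounds hold when this law is known. The upper bounds are attained without knowing it.
2. For short, bounded delays with a density, we find a limit distribution with optimal variance.
3. To prove the uniform lower bound, we derive a van Trees inequality for an arbitrary norm.

The closest work is Mammen et al. (2021) and Lee et al. (2015), where $f_3$ is periodic. Both papers fix the density, so that the inverse problem is well posed, and neither proves a lower bound. We know of no published minimax theory for (1.1). The identification problem of the discrete model is treated by Kuang et al. (2008).

The link between variances in two-way layouts and electrical networks or graph Laplacians is known; see Tjur (1991) and Jochmans and Weidner (2019). Those results concern finitely many parameters. Johnstone and Raimondo (2004) study minimax rates for a Fourier multiplier that oscillates. Our frequency-by-frequency weighting follows multichannel deconvolution, as in Pensky and Sapatinas (2011), and the one-step correction with sample splitting goes back to Bickel (1982) and Schick (1986).

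Section 2 describes the model and Section 3 the estimator. Section 4 states the main theorems, and Section 5 evaluates the rates. The proofs are in the Appendix.

## 2 The model

Let $(X_i,Y_i)$, $i=1,\dots,n$, with $n\ge2$, be i.i.d. with law

$$P(dx,dy)\propto e^{a(x)+c(x+y)}\,dx\,G(dy)\quad\text{on }\mathcal I.\tag{2.1}$$

Here $G$ is a probability measure on $[0,1]$ with variance $\sigma^2$ and characteristic function $\phi$. Model (1.1) corresponds to $a=\log f_1$, $G(dy)=f_2(y)dy$ and $c=\log\{f_3/f_3(1)\}$.

Fix $s\ge1$, $B>0$, $K>0$, $\kappa\in(0,1)$ and an interval $J=[j_0,j_1]\subset(0,1-\kappa)$ with $j_0<j_1$. Also fix $0<D\le\min(j_0/3,\kappa/2)$. Let $\|\cdot\|_s$ be the Hölder norm on $[0,1]$; for integer $s$, the derivative of order $s-1$ is required to be Lipschitz. We assume:

**(C1)** $c=0$ on $[1-\kappa,1]$.

**(C2)** $\|a\|_s\le B$ and $\|c\|_s\le B$.

**(C3)** $\sigma^2>0$ and $\displaystyle G((D,1])\le K\iint_{0\le y'<y\le D}(y-y')^2\,G(dy)G(dy')$.

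Condition (C1) is the identification condition (IC3) of Mammen et al. (2021). Condition (C3) holds for every non-degenerate law on $[0,D]$. It holds with some $K$ whenever the restriction of $G$ to $[0,D]$ is non-degenerate, so its role is to make the bounds uniform. It implies $G([0,D])\ge1/(1+K)$.

Constants, including those implicit in $\asymp$ and $\lesssim$, depend only on $s,B,K,\kappa,J,D$ unless stated otherwise. In particular, $G$ may change with $n$.

For a finite measure $\mu$ on $[0,1]$ and $l\in\mathbb Z$, put

$$\lambda_\theta(l)=|e^{il\theta}-1|^2+\theta^2,\qquad \Lambda_\mu(l)=\iint_{y'<y}\lambda_{y-y'}(l)\,\mu(dy)\mu(dy').$$

If $\Lambda_\mu(0)>0$, define for integers $Q\ge1$

$$Z_{\mu,Q}(z)=\sum_{l=0}^Q\frac{g_l\cos lz+g_l'\sin lz}{\sqrt{\Lambda_\mu(l)}},\qquad R_\mu(Q)=\sum_{l=0}^Q\frac1{\Lambda_\mu(l)},\qquad \Gamma_\mu(Q)=\mathbb E\|Z_{\mu,Q}\|_\infty,$$

where $g_l,g_l'$ are independent standard normal variables. The process $Z_{\mu,Q}$ is stationary with variance $R_\mu(Q)$, so $R_\mu\le\frac\pi2\Gamma_\mu^2$.

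We drop the subscript when $\mu=G$. Then

$$\Lambda(l)=1-|\phi(l)|^2+\sigma^2 .$$

Consider the random walk whose steps are differences of two independent delays, killed at rate $\sigma^2$. Its Green function has Fourier transform $1/\Lambda$. Thus $R(Q)$ is a discretized Chung–Fuchs integral, and $Z_Q$ is essentially the Gaussian free field of the walk at resolution $1/Q$.

For monotone delay densities, $\Lambda$ takes a simple form.

**Proposition 1.** *Let $Y\sim G$ have a non-increasing density on $[0,1]$. Then (C3) holds with $K=(3/D)^4$, and*

$$1-|\phi(t)|^2\asymp\mathbb E\min(1,t^2Y^2),\qquad\Lambda(l)\asymp\mathbb E\min\{1,(1+|l|)^2Y^2\},$$

*with absolute constants. The first relation also holds for non-increasing densities on $[0,\infty)$.*

*Proof.* Let $g$ be the density. We have $G((D,1])\le g(D)$, $G([0,D/3])\ge D/3$ and $G([2D/3,D])\ge g(D)D/3$. These give (C3).

Next, $1-|\phi(t)|^2=\operatorname{Var}(e^{itY})\le\mathbb E|e^{itY}-1|^2\le4\,\mathbb E\min(1,t^2Y^2)$. By Khintchine's representation, $Y$ is uniform on $[0,S]$ given some random $S$. Conditioning on $S$ gives

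$$\operatorname{Var}(e^{itY})\ge\mathbb E\Big[1-\frac{\sin^2(tS/2)}{(tS/2)^2}\Big]\gtrsim\mathbb E\min(1,t^2S^2)\ge\mathbb E\min(1,t^2Y^2).$$

In the same way, $\mathbb EY^2/12\le\sigma^2\le\mathbb EY^2$. □

## 3 Estimation method

We condition on the delays, which removes $G$. Given $Y=y$, the accident time has density $p_y(x)=e^{a(x)+b(y)+c(x+y)}$ on $[0,1-y]$, where $b(y)$ is a normalizing constant. Only claims with $Y_i\le D$ are used, and sums over $i$ in the estimator run over these claims. Put

$$\mu=\frac1n\sum_i\delta_{Y_i},\qquad L=1-\max_iY_i,\qquad p_i=p_{Y_i}.$$

If $\Lambda_\mu(0)=0$, the estimate is zero. Otherwise we proceed in four steps.

Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to $0$ on $(-\infty,2D]$ and to $1$ on $[3D,\infty)$. Let $w$ be a probability density on $[1-\kappa,L]$ that is bounded by a constant. It is uniform unless stated otherwise. Functions supported in $[0,1]$ are regarded as $2\pi$-periodic, with Fourier coefficients $\langle g\rangle_l=(2\pi)^{-1}\int_0^{2\pi} g(z)e^{-ilz}dz$.

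**Step 1: reconstruction from two delays.** Let $u$ be a function on $[0,L]\times\operatorname{supp}\mu$. For atoms $y'<y$ of $\mu$, let $\theta=y-y'$ and set

$$v(z)=u(z-y',y)-u(z-y',y')\quad(D\le z\le L),\qquad d=\Big(v-\int vw\Big)1_{[D,1-\kappa]},$$

$$T_{y,y'}u(z)=-\chi(z)\sum_{j\ge0}d(z+j\theta).$$

For $u(x,y)=\log p_y(x)$, differencing removes $a$, the window removes $b$, and the sum recovers $\chi c$.

**Step 2: weighting.** Combine these reconstructions at each frequency:

$$A_l(u)=\frac1{\Lambda_\mu(l)}\iint_{y'<y}\lambda_{y-y'}(l)\,\langle T_{y,y'}u\rangle_l\;\mu(dy)\mu(dy').$$

By Lemma 1 in the Appendix, $A_l(u)=\iint W_lu\,dx\,\mu(dy)$ for a bounded function $W_l$. We set $W_l(x,y)=0$ for $x>L$. For a cut-off $Q$, define the real function

$$W^z=\sum_{|l|\le Q}k_l\,e^{ilz}\,W_l,\qquad k_l=\min\{1,2(1-|l|/Q)\}.$$

**Step 3: pilot densities.** Sort the claims by delay and divide them greedily into consecutive blocks. Each block has the largest size $m$ for which its delays span at most $m^{-1/3}$. Call a claim odd or even according to its rank in its block.

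For claim $i$, let $\tilde p_i$ be the histogram density estimate on $[0,L]$, with $\lceil m^{1/3}\rceil$ equal bins, computed from the accident times of the claims of opposite parity in its block. Truncate it to $[e^{-4B},2e^{4B}]$, which contains the range of $p_i$. If $m=1$, put $\tilde p_i=1$.

**Step 4: correction.** Set

$$\hat c_Q(z)=\frac1n\sum_i\Big\{\int_0^LW^z(x,Y_i)\log\tilde p_i(x)\,dx+\frac{W^z(X_i,Y_i)}{\tilde p_i(X_i)}\Big\},\tag{3.1}$$

truncated to $[-2B,2B]$. The last term is zero when $X_i>L$. Put $\hat c_0=0$.

It remains to choose $Q$. For a positive non-decreasing function $F$ on the positive integers, define

$$r_n(F)=\min\Big[1,\ \inf_{Q\ge1}\Big\{Q^{-s}+\frac{F(Q)}{\sqrt n}\Big\}\Big],\qquad Q_F=\max\{Q\ge1:Q^sF(Q)\le\sqrt n\},$$

with $\max\emptyset=0$. Treating $Q\le Q_F$ and $Q>Q_F$ separately gives

$$(1+Q_F)^{-s}\le r_n(F)\le2^{s+1}(1+Q_F)^{-s}.\tag{3.2}$$

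We use $Q=Q_F$, with $F=\sqrt{R_\mu}$ for pointwise loss and $F=\Gamma_\mu$ for uniform loss. These choices depend on the data only through the delays.

## 4 Theoretical results

In the first two theorems, the supremum is over all $(a,c)$ satisfying (C1) and (C2). The infimum is over all estimators, including those that use $G$.

**Theorem 1.** *For every $G$ satisfying (C3) and every $z\in J$,*

$$\inf_{\hat c}\,\sup_{a,c}\ \mathbb E|\hat c(z)-c(z)|\asymp r_n(\sqrt R).$$

*The upper bound is attained by (3.1) with $Q=Q_{\sqrt{R_\mu}}$.*

**Theorem 2.** *For every $G$ satisfying (C3),*

$$\inf_{\hat c}\,\sup_{a,c}\ \mathbb E\sup_{z\in J}|\hat c(z)-c(z)|\asymp r_n(\Gamma).$$

*The upper bound is attained by (3.1) with $Q=Q_{\Gamma_\mu}$.*

No logarithmic factor is lost in either theorem. The upper bounds use only that $a$ is Lipschitz.

The next result gives the exact constant for short delays. Let $h=n^{-1/(2s+1)}$ be the usual bandwidth, let $p=e^{a+c}/\int_0^1e^{a+c}$, and put

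$$V(z,z')=\int_{\max(z,z')}^{1-\kappa}\frac{dx}{p(x)}+\frac{(1-\kappa-z)(1-\kappa-z')}{\int_{1-\kappa}^1p(x)\,dx}.$$

This is the covariance of a time-changed Brownian motion, run backwards from $1-\kappa$, plus an independent random linear trend.

We use the following version $\check c$ of the estimator. Set aside $\lfloor\sqrt n\rfloor$ claims. Form a histogram of their accident times with $\lceil n^{1/4}\rceil$ bins, truncated as in Step 3, and take $w$ proportional to it on $[1-\kappa,L]$. Compute (3.1) from the other claims with $Q=\lceil1/h\rceil$.

**Theorem 3.** *Fix $(a,c)$ satisfying (C1) and (C2). Let $U$ have a density on $[0,1]$, and let $G_n$ be the law of $\tau_nU$, with variance $\sigma_n^2$. Assume $n\tau_n^2\to\infty$ and $\tau_n^2/h\to0$.*

*(i) The finite-dimensional distributions of $\sqrt n\,\sigma_n(\check c-c)$ on $J$ converge to those of a centred Gaussian process with covariance $V$.*

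*(ii) For $\varepsilon>0$, let $\mathcal N_n$ consist of all $(a^*,c^*,G^*)$ such that $c^*$ satisfies (C1) and $\|a^*-a\|_s$, $\|c^*-c\|_s$ and $\|\log(dG^*/dG_n)\|_\infty$ are at most $\varepsilon$. Then, for $z\in J$,*

$$\liminf_{n\to\infty}\ \inf_{\hat c}\ \sup_{\mathcal N_n}\ n\sigma_n^2\,\mathbb E\{\hat c(z)-c^*(z)\}^2\ge V(z,z).$$

Unlike the limit in Theorem 3 of Mammen et al. (2021), this one involves neither a kernel nor a bandwidth, and the error accumulates with the distance from the window. The two statements are compatible, because theirs keeps the delay density fixed.

## 5 Consequences for short delays

**Corollary 1.** *Let $G_n$ satisfy (C3). For either loss, the minimax risk tends to zero if and only if $n\sigma_n^2\to\infty$. The pointwise and uniform risks are always at least of order $n^{-s/(2s+1)}$ and $(\log n/n)^{s/(2s+1)}$, respectively. These orders are attained if $\inf_n\sigma_n>0$.*

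For $s=2$ and dates in $J$, the pointwise rate of Mammen et al. (2021) is therefore optimal, and their uniform rate is optimal up to the factor $(\log n)^{1/10}$. Neither rate requires a smooth or positive delay density.

Now let $U$ have a non-increasing density on $[0,\infty)$. For $0<\tau\le1$, let $G$ be the law of $\tau U$ given $\tau U\le1$. In the next two corollaries, constants may depend on the law of $U$ but not on $\tau$.

**Corollary 2.** *Suppose that $P(U>t)\asymp t^{-\alpha}$ for $t\ge1$ with $0<\alpha<2$, or that $\mathbb EU^2<\infty$, in which case put $\alpha=2$. Let $N=\max(2,n\tau^\alpha)$. The pointwise and uniform minimax risks are of order*

$$n^{-s/(2s+1)}+\rho\qquad\text{and}\qquad(\log n/n)^{s/(2s+1)}+\rho_\infty,$$

*with $\rho$ and $\rho_\infty$ given in Table 1.*

| Tail index | $\rho$ | $\rho_\infty$ | Pointwise risk is $O(h^s)$ iff |
|---|---|---|---|
| $0<\alpha<1$ | $N^{-s/(2s+1-\alpha)}$ | $(\log N/N)^{s/(2s+1-\alpha)}$ | $\tau\gtrsim h$ |
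| $\alpha=1$ | $(\log N/N)^{1/2}$ | $N^{-1/2}\log N$ | $\tau\gtrsim h\log n$ |
| $1<\alpha\le2$ | $N^{-1/2}$ | $N^{-1/2}$ | $\tau\gtrsim h^{1/\alpha}$ |

Table 1: The additional error caused by short delays.

**Corollary 3.** *Suppose that*

$$t^2P(U>t)\lesssim\mathbb E[U^2;U\le t]\quad\text{for }t\ge1.\tag{5.1}$$

*If $\tau/h\to0$, the pointwise minimax risk is not $O(h^s)$. If $\tau=h$, it is $O(h^s)$ if and only if the random walk with steps $U-U'$ is transient, where $U'$ is an independent copy of $U$.*

Examples 1 and 2 are cases of Corollary 2. In Example 3, with $\tau\le D$, we have $\Lambda(l)=\sin^2(l\tau/2)+\tau^2/4$. Each zero of the sine contributes a term of order $\tau^{-2}$ to $R$. Hence $R(Q)\asymp\tau^{-2}+Q/\tau$, and Theorem 1 gives the stated rate.

## 6 Conclusion

Under (C1)–(C3), the accuracy with which a calendar effect can be recovered is determined, up to constants, by the sequence $1-|\phi(l)|^2+\sigma^2$. Smoothness and positivity of the delay density can be dropped. Sufficient variation of the delays cannot, and for light tails the usual rate fails once delays are shorter than the square root of the bandwidth.

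We have treated $\kappa$, $s$ and $B$ as known, and we have not shown that backfitting itself attains these rates. Our lower bounds concern the past calendar effect. The alternatives used for Theorems 1 and 2 leave $G$ and the recent accident effect unchanged, so they do not imply that reserves are equally hard to estimate.

## A Technical appendix

We write $C$ for constants that may change from line to line, $\mathbb E_Y$ for expectation given the delays, and $\Delta_\theta g=g(\cdot+\theta)-g$. For functions of $(x,y)$, $\|\cdot\|_q$ is the norm of $L^q(dx\,\mu(dy))$. We extend $c$ by zero to the right of $1$.

### A.1 Proof of Theorem 1

We use three lemmas, which are proved at the end of this subsection.

**Lemma 1.** *If $\Lambda_\mu(0)>0$, the functions $W_l$ of Step 2 exist and have the following properties.*

*(i) If $u(x,y)=a(x)+b(y)+c(x+y)$ with bounded $a,b,c$ and (C1), then $A_l(u)=\langle\chi c\rangle_l$. In particular, $\int W_l(x,Y_i)dx=0$.*

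*(ii) $\|\sum_lt_lW_l\|_2^2\le C\sum_l|t_l|^2/\Lambda_\mu(l)$ for every finite complex sequence $(t_l)$.*

*(iii) $\|W_l\|_\infty\le C/\Lambda_\mu(l)$.*

**Lemma 2.** *If claim $i$ lies in a block of size $m$, then $\mathbb E_Y\int_0^L|\tilde p_i-p_i|^4\le Cm^{-4/3}$. The sum of $m^{-1/3}$ over all blocks except the last is at most $2(1-L)$.*

**Lemma 3.** *There is a constant $C_0$ such that the event $E_Q=\{\Lambda_\mu(l)\ge\Lambda(l)/C_0\text{ for }0\le l\le Q\}$ satisfies $P(E_Q^c)\le CR(Q)/n$.*

**Upper bound.** Truncation cannot increase the error, so we ignore it. Apply Lemma 1(i) to $u=\log p_y(x)$. For $z\in J$, this gives

$$\hat c_Q(z)-c(z)=\mathrm{Bias}(z)+\frac1n\sum_i\zeta_i(z)+\mathrm{Rem}(z),\tag{A.1}$$

where

$$\mathrm{Bias}(z)=\sum_{|l|\le Q}k_l\langle\chi c\rangle_le^{ilz}-(\chi c)(z),$$

$$\zeta_i(z)=\frac{W^z(X_i,Y_i)}{\tilde p_i(X_i)}-\int_0^L W^z(x,Y_i)\frac{p_i}{\tilde p_i}\,dx,$$

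$$\mathrm{Rem}(z)=\frac1n\sum_i\int_0^L W^z(x,Y_i)\Big(\frac{p_i}{\tilde p_i}-1-\log\frac{p_i}{\tilde p_i}\Big)dx.$$

The $k_l$ are the coefficients of a de la Vallée Poussin kernel. This kernel has bounded $L^1$ norm and reproduces trigonometric polynomials of degree at most $Q/2$. Since $\chi c$ is a periodic Hölder function of order $s$, Jackson's theorem gives $\|\mathrm{Bias}\|_\infty\le CQ^{-s}$.

By Lemma 1,

$$\|W^z\|_2^2\le CR_\mu(Q),\qquad\|W^z\|_\infty\le CR_\mu(Q).\tag{A.2}$$

The bracket in $\mathrm{Rem}$ lies between $0$ and $C|\tilde p_i-p_i|^2$. The Cauchy–Schwarz inequality and Lemma 2 yield

$$\mathbb E_Y\|\mathrm{Rem}\|_\infty\le C\sqrt{R_\mu(Q)}\Big(\frac1n\sum_{\text{blocks}}m^{-1/3}\Big)^{1/2}\le C\sqrt{R_\mu(Q)/n}.\tag{A.3}$$

Given the delays and the accident times of the even claims, the $\zeta_i$ of the odd claims are independent and centred. Their variances sum to at most $Cn\|W^z\|_2^2$. The same holds with the parities exchanged. Hence

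$$\mathbb E_Y|\hat c_Q(z)-c(z)|\le C\{Q^{-s}+\sqrt{R_\mu(Q)/n}\}.$$

By (3.2), the conditional risk at the chosen cut-off is at most $Cr_n(\sqrt{R_\mu})$. This includes the cases where the estimate is set to zero, if we put $r_n=1$ when $\Lambda_\mu(0)=0$.

Let $r=r_n(\sqrt R)$. If $r=1$, there is nothing more to prove. Otherwise choose $Q$ with $Q^{-s}+\sqrt{R(Q)/n}\le2r$. On $E_Q$ we have $R_\mu(Q)\le C_0R(Q)$. By Lemma 3,

$$\mathbb E\,r_n(\sqrt{R_\mu})\le Cr+P(E_Q^c)\le Cr+Cr^2\le Cr.\tag{A.4}$$

**Lower bound.** Let $\nu=dx\,G(dy)$ on $\mathcal I$. By (C3), $C^{-1}\le\nu(\mathcal I)\le1$. Fix a smooth $\eta:\mathbb R\to[0,1]$ that is supported in $(0,1-\kappa)$ and equals $1$ on $J$. For a real trigonometric polynomial $\psi$ of degree at most $Q$, put

$$c_\psi=\eta\psi,\qquad a_\psi(x)=-\int c_\psi(x+y)G(dy),\qquad u_\psi(x,y)=a_\psi(x)+c_\psi(x+y).$$

Let $P_\psi\propto e^{u_\psi}\nu$. Condition (C1) holds, and $\|u_\psi\|_\infty\le2\|\psi\|_\infty$. By Bernstein's inequality for trigonometric polynomials,

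$$\|a_\psi\|_s+\|c_\psi\|_s\le CQ^s\|\psi\|_\infty.\tag{A.5}$$

Since $\Delta_\theta c_\psi=\eta(\cdot+\theta)\Delta_\theta\psi+\psi\Delta_\theta\eta$, Parseval's identity gives

$$\int u_\psi^2\,d\nu\le\iint_{y'<y}\|\Delta_{y-y'}c_\psi\|_{L^2(\mathbb R)}^2\,G(dy)G(dy')\le C\sum_l\Lambda(l)|\langle\psi\rangle_l|^2.\tag{A.6}$$

Take $Q=Q_{\sqrt R}+1$, so that $R(Q)>nQ^{-2s}$, and define

$$\Phi_z(t)=\sum_{l=0}^Q\frac{\cos l(t-z)}{\Lambda(l)},\qquad\psi=\varepsilon Q^{-s}\frac{\Phi_z}{R(Q)}.\tag{A.7}$$

Then $c_\psi(z)=\|\psi\|_\infty=\varepsilon Q^{-s}$, and (C2) holds for a small constant $\varepsilon$. The Kullback–Leibler divergence between $P_0$ and $P_\psi$ is

$$\log\mathbb E_0e^{u_\psi}-\mathbb E_0u_\psi\le C\int u_\psi^2\,d\nu\le\frac{C\varepsilon^2Q^{-2s}}{R(Q)}\le\frac{C\varepsilon^2}n.$$

The two-point bound (Tsybakov, 2009, Theorem 2.2) shows that the minimax risk is at least $C^{-1}Q^{-s}$. Together with (3.2), this proves the theorem. □

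**Proof of Lemma 1.** For $u$ as in (i), we have $v=\Delta_\theta c+b(y)-b(y')$. Since $\Delta_\theta c=0$ on $[1-\kappa,\infty)$, it follows that $d=\Delta_\theta c$ on $[D,\infty)$. The sum in Step 1 telescopes, and $T_{y,y'}u=\chi c$. This proves the formula in (i). Taking $u=1_{\{y=Y_i\}}$ gives the last assertion of (i).

Now let $u$ be arbitrary and $q\in\{1,2\}$. Write $T=T_{y,y'}$ and $e_q(y)=\|u(\cdot,y)\|_{L^q[0,L]}$. As $w$ is bounded, $\|d\|_q\le C\{e_q(y)+e_q(y')\}$.

On $[0,\infty)$, let $H=-\sum_{j\ge0}d(\cdot+j\theta)$. At most $2/\theta$ terms are non-zero, so $\theta\|H\|_q\le2\|d\|_q$. Moreover $\Delta_\theta H=d$, and hence

$$\Delta_\theta Tu=\chi(\cdot+\theta)\,d+H\,\Delta_\theta\chi.$$

Both $Tu$ and $\Delta_\theta Tu$ are supported in $[0,1]$, and we obtain

$$\|\Delta_\theta Tu\|_q+\theta\|Tu\|_q\le C\{e_q(y)+e_q(y')\}.\tag{A.8}$$

For $q=1$, this gives

$$\lambda_\theta(l)|\langle Tu\rangle_l|\le2|\langle\Delta_\theta Tu\rangle_l|+\theta|\langle Tu\rangle_l|\le C\{e_1(y)+e_1(y')\}.$$

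Hence $|A_l(u)|\le C\|u\|_1/\Lambda_\mu(l)$, which proves the existence of $W_l$ and (iii).

For $q=2$, Jensen's inequality, Parseval's identity and (A.8) give

$$\sum_l\Lambda_\mu(l)|A_l(u)|^2\le\iint_{y'<y}\sum_l\lambda_{y-y'}(l)|\langle T_{y,y'}u\rangle_l|^2\,\mu(dy)\mu(dy')\le C\|u\|_2^2.$$

Statement (ii) follows by duality. □

**Proof of Lemma 2.** The case $m=1$ is trivial. The map $(x,y)\mapsto p_y(x)$ is bounded and Lipschitz on $[0,L]\times[0,1-L]$. The histogram therefore has bias $O(m^{-1/3})$. A bin count is a sum of independent Bernoulli variables with total mean $O(m^{2/3})$, so its fourth central moment is $O(m^{4/3})$. The count is divided by a number of order $m^{2/3}$. This proves the first claim.

By maximality of a block, its first delay and the first delay of the next block differ by more than $(m+1)^{-1/3}\ge m^{-1/3}/2$. These differences sum to at most $1-L$. □

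**Proof of Lemma 3.** Let $G_D$ be the restriction of $G$ to $[0,D]$. Since $\lambda_\theta\le5$, condition (C3) gives

$$\Lambda(l)\le\Lambda_{G_D}(l)+5G((D,1])\le(1+5K)\Lambda_{G_D}(l).$$

The law of an observed delay dominates $C^{-1}G_D$. Thus $\frac n{n-1}\Lambda_\mu(l)$ is a U-statistic of order two, with kernel in $[0,5/2]$ and mean $\bar\Lambda_l\ge C^{-1}\Lambda(l)$. Its variance is at most $2/n$ times that of its kernel, hence at most $5\bar\Lambda_l/n$. By Chebyshev's inequality, it falls below $\bar\Lambda_l/2$ with probability at most $C/\{n\Lambda(l)\}$. Sum over $0\le l\le Q$. □

### A.2 Proof of Theorem 2

We need two further lemmas, again proved at the end of the subsection. Put

$$\varrho(z,z')^2=\mathbb E\{Z_Q(z)-Z_Q(z')\}^2=\sum_{l=0}^Q\frac{|e^{ilz}-e^{ilz'}|^2}{\Lambda(l)}.$$

**Lemma 4.** *Let $\zeta_i$ be finitely many independent, centred, random real trigonometric polynomials of degree at most $Q$. Suppose that, for all $z,z'$,*

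$$\|\zeta_i\|_\infty\le CR(Q),\qquad\sum_i\mathbb E\zeta_i(z)^2\le CnR(Q),\qquad\sum_i\mathbb E\{\zeta_i(z)-\zeta_i(z')\}^2\le Cn\varrho(z,z')^2.$$

*Then $\mathbb E\|\sum_i\zeta_i\|_\infty\le C\{\sqrt n\,\Gamma(Q)+R(Q)\log2Q\}$. The same holds with $\mu$ in place of $G$.*

The second lemma rests on the integration by parts behind the van Trees inequality; see Gill and Levit (1995). We apply it to the gradient of a smoothed norm.

**Lemma 5.** *Let a parameter $\xi\in\mathbb R^k$ and the data have joint density $q$ with respect to the product of Lebesgue measure and a finite measure. Suppose that $q$ is Lipschitz and compactly supported in $\xi$, uniformly in the data. Let $S=\nabla_\xi\log q$, and let $g$ be standard normal in $\mathbb R^k$. For every norm $M$ and every estimator $\hat\xi$,*

$$\mathbb EM(\hat\xi-\xi)\ge\frac{\{\mathbb EM(g)\}^2}{8\,\mathbb EM(S)}.$$

**Upper bound.** Let $Q=Q_{\Gamma_\mu}$; the case $Q=0$ is trivial. By Lemma 1, the odd and the even terms in (A.1) each satisfy the conditions of Lemma 4 for $\mu$, conditionally as in Section A.1. Together with (A.3), this gives

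$$\mathbb E_Y\sup_J|\hat c_Q-c|\le C\Big\{Q^{-s}+\frac{\Gamma_\mu(Q)}{\sqrt n}+\frac{R_\mu(Q)\log2Q}n\Big\}.$$

Since $R_\mu(Q)/n\le C\Gamma_\mu(Q)^2/n\le CQ^{-2s}$, the right side is at most $CQ^{-s}\le Cr_n(\Gamma_\mu)$.

For any fixed $Q$, the contraction principle gives $\Gamma_\mu(Q)\le\sqrt{C_0}\,\Gamma(Q)$ on $E_Q$. Since $R\le C\Gamma^2$, the argument for (A.4) yields $\mathbb Er_n(\Gamma_\mu)\le Cr_n(\Gamma)$.

**Lower bound.** Take $Q=Q_\Gamma+1$ and abbreviate $\Gamma=\Gamma(Q)$ and $R=R(Q)$. Then $\Gamma>\sqrt n\,Q^{-s}$.

Let $e_1,\dots,e_{2Q+1}$ list the functions $\Lambda(l)^{-1/2}\cos lz$ for $0\le l\le Q$ and $\Lambda(l)^{-1/2}\sin lz$ for $1\le l\le Q$. For $\xi\in\mathbb R^{2Q+1}$, define

$$Z_\xi=\sum_j\xi_je_j,\qquad M(\xi)=\|Z_\xi\|_\infty,\qquad M_J(\xi)=\sup_J|Z_\xi|.$$

Both $M$ and $M_J$ are norms, and $M_J(\xi)\le M(\xi)\le\sqrt R\,|\xi|$. We have $\mathbb EM(g)=\Gamma$. By stationarity, $\mathbb EM_J(g)\ge\Gamma/\lceil2\pi/(j_1-j_0)\rceil$.

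Put $\beta=\varepsilon Q^{-s}/\Gamma$, so that $\beta\le\varepsilon/\sqrt n$. Draw $\xi$ from the prior

$$\pi(\xi)\propto e^{-|\xi|^2/2}\{4\Gamma-M(\xi)\}_+^2,$$

and draw the data from $P_{\beta Z_\xi}$. On the support of the prior, $\|\beta Z_\xi\|_\infty\le4\varepsilon Q^{-s}$. By (A.5), condition (C2) holds for small $\varepsilon$. The conditions of Lemma 5 are met. We show that both parts of the score have expected norm $O(\Gamma)$.

The prior score is $-\xi-2\nabla M(\xi)/\{4\Gamma-M(\xi)\}$. Jensen's inequality gives $\mathbb E\{4\Gamma-M(g)\}_+^2\ge9\Gamma^2$. Also $M(\nabla M)\le\sqrt R\,|\nabla M|\le R$. The expected $M$-norm of the prior score is therefore at most

$$\frac{16}9\Gamma+\frac{8R}{9\Gamma}\le C\Gamma.$$

The likelihood score $S'$ has coordinates $\beta\sum_{i=1}^n\{u_{e_j}(X_i,Y_i)-\mathbb E_\xi u_{e_j}\}$. Since $\sum_je_j(z)e_j=\Phi_z$, with $\Phi_z$ defined as in (A.7),

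$$Z_{S'}(z)=\beta\sum_{i=1}^n\{u_{\Phi_z}(X_i,Y_i)-\mathbb E_\xi u_{\Phi_z}\}.$$

We have $\|u_{\Phi_z}\|_\infty\le2R$. The density of $P_{\beta Z_\xi}$ with respect to $\nu$ is bounded, so (A.6) gives

$$\mathbb E_\xi u_{\Phi_z}^2\le CR,\qquad\mathbb E_\xi(u_{\Phi_z}-u_{\Phi_{z'}})^2\le C\varrho(z,z')^2.$$

By Lemma 4,

$$\mathbb E_\xi M(S')\le C\beta(\sqrt n\,\Gamma+R\log2Q)\le C\Gamma(1+Q^{-s}\log2Q)\le C\Gamma.$$

Lemma 5, applied to $M_J$, now yields $\mathbb EM_J(\hat\xi-\xi)\ge C^{-1}\Gamma$ for every $\hat\xi$. Given an estimator $\hat c$, let $\hat\xi$ minimize $\sup_J|\hat c-\beta Z_\xi|$ over the support of the prior. Since $c=\beta Z_\xi$ on $J$,

$$2\,\mathbb E\sup_J|\hat c-c|\ge\beta\,\mathbb EM_J(\hat\xi-\xi)\ge C^{-1}Q^{-s}.$$

By (3.2), the theorem follows. □

**Proof of Lemma 4.** By Bernstein's inequality for trigonometric polynomials, the supremum is at most twice the maximum over an equispaced grid $\mathcal T$ of $\lceil2\pi Q\rceil$ points.

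We use two results from Talagrand (2014, Theorems 2.2.23 and 2.4.1), in which $\gamma_1,\gamma_2$ are the generic chaining functionals. First, suppose that a centred process $\Xi$ satisfies

$$P(|\Xi_z-\Xi_{z'}|\ge t)\le2\exp\big[-\min\{t^2/d_2(z,z')^2,\ t/d_1(z,z')\}\big]$$

for two distances $d_1,d_2$. Then $\mathbb E\sup_{z,z'\in\mathcal T}|\Xi_z-\Xi_{z'}|\le C\{\gamma_1(\mathcal T,d_1)+\gamma_2(\mathcal T,d_2)\}$. Second, the majorizing measure theorem gives $\gamma_2(\mathcal T,\varrho)\le C\,\mathbb E\max_{\mathcal T}Z_Q\le C\Gamma(Q)$.

By Bernstein's inequality for sums, $\Xi=\sum_i\zeta_i$ satisfies the tail bound with $d_2=C\sqrt n\,\varrho$ and $d_1=CR(Q)1_{\{z\ne z'\}}$. For this discrete distance, $\gamma_1\le CR(Q)\log|\mathcal T|$. Finally, at a single point, $\mathbb E|\Xi_z|\le C\sqrt{nR(Q)}\le C\sqrt n\,\Gamma(Q)$. □

**Proof of Lemma 5.** For $t>0$, let $F(v)=\mathbb EM(v+tg)$. This function is smooth, with bounded first and second derivatives, and $|\nabla F(v)\cdot v'|\le M(v')$ for all $v,v'$.

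Convexity of $M$ gives, almost surely,

$$tg\cdot\nabla M(v+tg)\ge M(v+tg)-M(v)\ge tM(g)-2M(v).$$

By Gaussian integration by parts,

$$\operatorname{div}\nabla F(v)=t^{-1}\mathbb E[g\cdot\nabla M(v+tg)]\ge t^{-1}\mathbb EM(g)-2t^{-2}M(v).$$

On the other hand, integration by parts in $\xi$ gives

$$\mathbb E\operatorname{div}\nabla F(\xi-\hat\xi)=-\mathbb E[\nabla F(\xi-\hat\xi)\cdot S]\le\mathbb EM(S).$$

Hence $2\,\mathbb EM(\xi-\hat\xi)\ge t\,\mathbb EM(g)-t^2\,\mathbb EM(S)$. Take $t=\mathbb EM(g)/\{2\,\mathbb EM(S)\}$. □

### A.3 Proof of Theorem 3

Write $\tau=\tau_n$ and $\sigma=\sigma_n$, so that $\sigma\asymp\tau$. Constants may depend on the law of $U$. For $0\le z\le1-\kappa$, put

$$w^*=\frac{p\,1_{[1-\kappa,1]}}{\int_{1-\kappa}^1p},\qquad q_z=-1_{[z,1-\kappa]}+(1-\kappa-z)w^*.$$

Then $\int q_z=0$ and $\int q_zq_{z'}/p=V(z,z')$.

**Proof of (i).** The marginal density of $X$ tends to $p$ in $L^1$, and $L\to1$. Hence $w\to w^*$ in $L^2$ in probability. We condition on the claims set aside and write $n$ for the number of remaining claims, which does not affect the limit.

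For large $n$, all delays are below $D$. Then $\mu$ is a probability measure, with mean $\bar y$ and variance $\sigma_\mu^2$, say. The law of an observed delay has density $1+O(\tau)$ with respect to $G_n$, so $\sigma_\mu/\sigma\to1$ in probability. The function $t(y)=(y-\bar y)/\sigma_\mu$ is therefore uniformly $O_p(1)$ on $[0,\tau]$.

Since $U$ is bounded and has a density, $\Lambda(l)\asymp\min\{1,\tau^2(1+|l|)^2\}$. As $\tau^2Q\to0$, we have $R(Q)\asymp\tau^{-2}$. Lemma 3 gives $P(E_Q)\to1$, and we work on $E_Q$.

*Bias and remainder.* We have $\sqrt n\,\tau Q^{-s}\asymp\tau h^{-1/2}\to0$. By Lemma 2 and the argument for (A.3), all blocks except the last contribute $O_p(\sqrt{\tau R_\mu/n})$ to $\mathrm{Rem}(z)$. By the two bounds in (A.2), a last block of size $m$ contributes, in conditional mean, at most

$$C\min\{(R_\mu/n)^{1/2}m^{-1/6},\ (R_\mu/n)\,m^{1/3}\}\le C(R_\mu/n)^{2/3}.$$

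Since $R_\mu/n=O(1/(n\tau^2))\to0$, it follows that $\sqrt n\,\sigma\,\mathrm{Rem}(z)=o_p(1)$.

*Limit of the weights.* We claim that

$$\|\sigma_\mu W^z-t(y)q_z(x)\|_2=o_p(1).\tag{A.9}$$

Fix $l$. Put $\chi_l(z)=\chi(z)e^{-ilz}/(2\pi)$ and $q^{(l)}=\int_0^{1-\kappa}\chi_l(z)q_z\,dz$. By Step 1,

$$\theta\langle T_{y,y'}u\rangle_l=-\int d(x)\,\theta\sum_{j\ge0}\chi_l(x-j\theta)\,dx.$$

The Riemann sum equals $\int_0^x\chi_l+O(\theta)$, uniformly in $x\le1$. Insert the definition of $d$, and use $w\to w^*$ and the continuity of translation in $L^2$. This gives

$$\theta\langle T_{y,y'}u\rangle_l=\int_0^L\{u(x,y)-u(x,y')\}\{q^{(l)}(x)+\epsilon_{y,y'}(x)\}\,dx,$$

where $\epsilon_{y,y'}$ does not depend on $u$ and $\max_{y,y'}\|\epsilon_{y,y'}\|_{L^2}=o_p(1)$.

Uniformly in $0<\theta\le\tau$, we have $\lambda_\theta(l)=\theta^2(1+l^2)(1+o(1))$. Therefore $\lambda_\theta(l)/\Lambda_\mu(l)=\theta^2\sigma_\mu^{-2}(1+o(1))$. Moreover,

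$$\iint_{y'<y}(y-y')\{u(x,y)-u(x,y')\}\,\mu(dy)\mu(dy')=\int(y-\bar y)u(x,y)\,\mu(dy).$$

By the Cauchy–Schwarz inequality, the error terms contribute $o_p(1)\|u\|_2/\sigma_\mu$ to $A_l(u)$. Hence $\|\sigma_\mu W_l-t(y)q^{(l)}(x)\|_2=o_p(1)$.

For fixed $A$, Lemma 1(ii) gives

$$\sigma_\mu^2\Big\|\sum_{A<|l|\le Q}k_le^{ilz}W_l\Big\|_2^2\le C(A^{-1}+\tau^2Q).$$

Finally, $q^{(l)}(x)$ is the $l$th Fourier coefficient of $z\mapsto\chi(z)q_z(x)1_{[0,1-\kappa]}(z)$. This function has variation bounded uniformly in $x$, and it is continuous except at $z=x$. By the Dirichlet–Jordan theorem and dominated convergence, $\sum_{|l|\le A}q^{(l)}e^{ilz}\to q_z$ in $L^2(dx)$ for $z\in J$. Letting first $n\to\infty$ and then $A\to\infty$ proves (A.9).

*Normal limit.* We have $\|p_i-p\|_{L^2}\to0$ uniformly in $i$. Lemma 2 then gives $n^{-1}\sum_i\int_0^L(\tilde p_i-p)^2=o_p(1)$. Combine this with (A.9), and compute conditional variances for each parity separately. We obtain

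$$\sqrt n\,\sigma_\mu\{\check c(z)-c(z)\}=\frac1{\sqrt n}\sum_it(Y_i)\Big\{\frac{q_z(X_i)}{p(X_i)}-\mathbb E_Y\frac{q_z(X_i)}{p(X_i)}\Big\}+o_p(1).$$

Given the delays, the summands are independent and centred, and they are uniformly $O_p(1)$. Since $n^{-1}\sum_it(Y_i)^2=1$, the conditional covariances converge to $\int q_zq_{z'}/p$. The Lindeberg theorem proves (i).

**Proof of (ii).** Let $\psi$ be smooth on $\mathbb R$ and zero on $[1-\kappa,\infty)$. Let $\gamma\in\mathbb R$, and let $y_n$ be the mean of $G_n$. For $t\in\mathbb R$, put $\delta=t/(\sqrt n\,\sigma)$ and

$$c_t=c+\delta\psi,\qquad a_t=a-\delta\int\psi(\cdot+y)G_n(dy),\qquad G_{n,t}(dy)\propto e^{\delta\gamma(y-y_n)}G_n(dy).$$

For bounded $t$, these parameters eventually lie in $\mathcal N_n$. The corresponding law is proportional to $e^{tS_n/\sqrt n}P$, where Taylor expansion gives, uniformly on the support,

$$S_n(x,y)=\{\psi'(x)+\gamma\}\frac{y-y_n}\sigma+O(\tau).$$

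The functions $S_n$ are uniformly bounded, and their variances converge to $I=\int(\psi'+\gamma)^2p$. The family is therefore locally asymptotically normal with information $I$.

We have $\sqrt n\,\sigma\{c_t(z)-c(z)\}=t\psi(z)$. If $I>0$, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the left side of (ii) from below by

$$\frac{\psi(z)^2}I=\frac{\{\int(\psi'+\gamma)q_z\}^2}{\int(\psi'+\gamma)^2p}.$$

The function $q_z/p$ is constant on $[1-\kappa,1]$, so it is an $L^2$ limit of functions of the form $\psi'+\gamma$. The supremum of the ratio is therefore $\int q_z^2/p=V(z,z)$. □

### A.4 Proofs of Corollaries 1–3

Let $R_{[\alpha]}$ and $\Gamma_{[\alpha]}$ be defined with $(1+l)^{\alpha}$ in place of $\Lambda(l)$. Then $R_{[\alpha]}(Q)$ is of order $Q^{1-\alpha}$, $\log2Q$ or $1$, according as $0\le\alpha<1$, $\alpha=1$ or $\alpha>1$. Moreover,

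$$\Gamma_{[\alpha]}(Q)\asymp\sqrt{R_{[\alpha]}(Q)\log2Q}\quad(0\le\alpha\le1),\qquad\Gamma_{[\alpha]}(Q)\asymp1\quad(\alpha>1).\tag{A.10}$$

Such estimates are classical; see Marcus and Pisier (1981). We recall the argument. The upper bounds follow from the Gaussian maximal inequality on the grid of Lemma 4, applied to dyadic frequency blocks when $\alpha>1$.

For the lower bound with $\alpha\le1$, let $Q^{-1/2}\le|z-z'|\le1$. Keep only the frequencies $l\ge\sqrt Q$ and sum by parts. This gives

$$\varrho(z,z')^2\ge C^{-1}R_{[\alpha]}(Q)-CQ^{(1-\alpha)/2}.$$

For large $Q$, Sudakov's inequality on a grid of mesh $Q^{-1/2}$ proves the lower bound. In the remaining cases it follows from $\Gamma_{[\alpha]}\gtrsim\sqrt{R_{[\alpha]}}$.

**Corollary 1.** We have $\sigma^2=\Lambda(0)\le\Lambda(l)\le5/4$. Hence, using the contraction principle,

$$\sigma^{-2}+Q\lesssim R(Q)\lesssim\sigma^{-2}Q,\qquad \sigma^{-1}+\Gamma_{[0]}(Q)\lesssim\Gamma(Q)\lesssim\sigma^{-1}\Gamma_{[0]}(Q).$$

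The claims follow from Theorems 1 and 2 and (A.10). □

**Corollary 2.** Put $\Omega(t)=\mathbb E\min(1,t^2U^2)$. Under (5.1), the event $\{\tau U>1\}$ contributes to $\Omega(\tau(1+l))$ at most a constant times the contribution of its complement. Proposition 1 therefore gives

$$\Lambda(l)\asymp\Omega(\tau(1+l)),\qquad l\ge0.\tag{A.11}$$

If $\mathbb EU^2<\infty$, then (5.1) is immediate. For $\alpha<2$, it follows from $\mathbb E[U^2;U\le t]\ge(\epsilon t)^2P(\epsilon t<U\le t)$ with a small fixed $\epsilon$. In both cases $\Omega(t)\asymp\min(1,t^\alpha)$. Thus $1/\Lambda(l)\asymp1+\tau^{-\alpha}(1+l)^{-\alpha}$, and

$$\sqrt R\asymp\sqrt{R_{[0]}}+\tau^{-\alpha/2}\sqrt{R_{[\alpha]}},\qquad\Gamma\asymp\Gamma_{[0]}+\tau^{-\alpha/2}\Gamma_{[\alpha]}.$$

For non-decreasing $F_1,F_2$, we have $r_n(F_1+F_2)\asymp r_n(F_1)+r_n(F_2)$, as one sees by taking the smaller of two nearly optimal cut-offs. Optimizing each term with (A.10) gives Table 1. □

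**Corollary 3.** The function $\Omega$ is non-decreasing, and $nh^{2s}=1/h$. By Theorem 1 and (A.11), the risk is therefore $O(h^s)$ if and only if

$$h\sum_{l=1}^{\lceil1/h\rceil}\frac1{\Omega(\tau l)}=O(1).$$

If $\tau/h\to0$, the left side is at least $1/\Omega(2\tau/h)$, which diverges. If $\tau=h$, it converges to $\int_0^1dt/\Omega(t)\in(0,\infty]$. By Proposition 1, this integral is finite exactly when

$$\int_0^1\frac{dt}{1-|\mathbb Ee^{itU}|^2}<\infty.$$

This is the criterion of Chung and Fuchs (1951) for transience of the walk with steps $U-U'$. □
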